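# How many rounds does Adjoint Matching need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjoint Matching fine-tunes a diffusion or flow model toward an exponentially tilted distribution by regressing, round after round, on the lean adjoint state of its own trajectories. We determine how long this takes when the regressions are exact. Let the reward be $L$-Lipschitz, and let the base and tilted distributions be $R$-log-Lipschitz perturbations of strongly log-concave ones. This covers every compactly supported data distribution after Gaussian smoothing. We prove that (i) Adjoint Matching converges from any initialization, with any non-summable step sizes in $(0,1]$, and from the base model it reaches KL error $\varepsilon$ in training time $O(R^2+\log(L/\varepsilon))$ in every dimension; (ii) this rate is sharp, and no scheme in a broad class of on-policy regression methods with polynomial label variance beats the $R^2$ term by more than a logarithmic factor; and (iii) the lean adjoint has a cost that persists with infinite data. On two well-separated Gaussians, its iterates move back toward the base model before they converge, whereas the full adjoint converges at a rate independent of the separation.

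## 1 Introduction

Reward fine-tuning and sampling from unnormalized densities both ask for a generative model of $p^\star\propto p\,e^{r}$, where $p$ is a base distribution and $r$ a reward. Adjoint Matching (AM; Domingo-Enrich et al., 2025) treats this as a stochastic optimal control problem. It simulates the current model, computes a *lean adjoint state* along each trajectory, and regresses the control on it. The optimal control is the only fixed point of this procedure. Since the regression target moves with the model, uniqueness alone gives neither convergence nor a rate.

Domingo-Enrich, Du and Albergo (2026) took a first quantitative step. For a $\sigma_1^{-2}$-strongly log-concave base, they bound the norm of the lean adjoint, and they bound the variance term of the loss by $\frac{\sigma_1^2}{2}\mathbb E\|\nabla r\|^2$. They expect similarly good behavior whenever trajectories spend most of their time in log-concave basins. These estimates concern one regression and leave the sequence of regressions unexamined. Related fixed-point samplers are studied by Havens et al. (2025) and by Blessing et al. (2026), who list convergence of their iteration as open. He et al. (2026) analyze an importance-weighted iteration on discrete spaces.

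In control theory, AM is a form of the method of successive approximations. Convergence results for closely related iterations require weak coupling, monotonicity, strong regularization or a modified update (Bender and Zhang, 2008; Kerimkulov et al., 2021; Reisinger et al., 2023). Han et al. (2025) treat policy iteration for fine-tuning under strong regularization. For a Gaussian base, AM is the Picard scheme for the viscous Burgers equation, which Unterberger (2017) uses to construct solutions. We know of no sharp rate for AM, and of no explicit rate for multimodal bases with rewards of arbitrary strength.

This paper makes three contributions. *(i)* We prove global convergence at a dimension-free rate (Thm. 3.1). The lean adjoint can be as large as $Le^{\Theta(R^2)}$, yet the training time is only quadratic in $R$. *(ii)* We prove matching lower bounds, and a trade-off between rounds and label variance for general matching schemes (Thm. 3.2). For strongly log-concave bases, the worst-case variance bound of Domingo-Enrich et al. (2026) turns out to be the worst-case training time, up to constants. *(iii)* We separate the lean adjoint from the full adjoint on a mixture of two Gaussians (Thm. 4.1 and Prop. 4.2).

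## 2 Background

### 2.1 Flow Matching in Föllmer coordinates

**The base process.** We choose the unit of length so that $\sigma_1=1$. For $t\in[0,1)$, let $\rho=1/(1-t)$ and define the posterior

$$p_{x,t}(y)\propto p(y)\exp\big(\rho\langle x,y\rangle-\tfrac{\rho-1}{2}|y|^2\big).$$

The Föllmer process solves $dX_t=b(X_t,t)\,dt+dB_t$ with $X_0=0$, where

$$b(x,t)=\rho\,\big(\mathrm{mean}(p_{x,t})-x\big),\qquad \nabla b(x,t)=\rho^2\,\mathrm{Cov}(p_{x,t})-\rho I. \tag{1}$$

Given $X_t=x$, the endpoint $X_1$ has law $p_{x,t}$. In particular, $X_1\sim p$.

**Remark 2.1.** This choice of process loses no generality. Take an interpolant $\alpha_tY+\beta_t\epsilon$ whose signal-to-noise ratio increases from $0$ to $\infty$, with the memoryless noise $\sigma(t)^2=2\beta_t(\dot\alpha_t\beta_t/\alpha_t-\dot\beta_t)$. Set $c_t=\alpha_t/(\alpha_t^2+\beta_t^2)$ and $\hat t=c_t\alpha_t$. Then $d\hat t=c_t^2\sigma(t)^2dt$, and $c_tX_t$ is the Föllmer process in the time $\hat t$. The control is divided by $c_t\sigma(t)$ and the lean adjoint by $c_t$, so the two AM iterations correspond. Our results therefore also apply to DDPM/DDIM and Rectified Flow.

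**The class of distributions.** We write $p\in\mathcal P(R)$ if $p\propto e^{-U+g}$, where $U-|x|^2/2$ is convex and $g$ is $R$-Lipschitz. Two cases are of particular interest:

1. $\mathcal P(0)$ consists of the $1$-strongly log-concave distributions.
2. If $\nu$ is supported in a ball of radius $R$, then $\nu*\mathcal N(0,I)\in\mathcal P(R)$.

Throughout, $p$ belongs to some $\mathcal P(R)$, the function $\log p$ is $C^2$ with bounded Hessian, and $r$ is $C^1$ with $|\nabla r|\le L$. The Hessian assumption only ensures that $\nabla b$ is bounded, and no estimate depends on its constant.

### 2.2 Exponential tilting and the Adjoint Matching iteration

**The control formulation.** A *control* is a bounded Borel map $u:\mathbb R^d\times[0,1]\to\mathbb R^d$. Let $\mathbb P^u_{x,t}$ be the law of

$$dX_s=(b+u)(X_s,s)\,ds+dB_s,\qquad X_t=x.$$

We drop the subscript when $(x,t)=(0,0)$. Girsanov's theorem gives

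$$\mathrm{KL}(\mathbb P^u_{x,t}\,\|\,\mathbb P^v_{x,t})=\tfrac12\,\mathbb E^u_{x,t}\int_t^1|u-v|^2(X_s,s)\,ds. \tag{2}$$

The optimal control is $u^\star=\nabla V$, where $V(x,t)=\log\int e^r\,dp_{x,t}$. Its path law is $\mathbb P^\star_{x,t}=e^{r(X_1)-V(x,t)}\,\mathbb P^0_{x,t}$, so it generates $p^\star$. Differentiating twice gives

$$\nabla u^\star(x,t)=\rho^2\big(\mathrm{Cov}(p^\star_{x,t})-\mathrm{Cov}(p_{x,t})\big). \tag{3}$$

**Adjoint Matching.** Along a path, let $J_{t,s}$ solve $\partial_sJ_{t,s}=\nabla b(X_s,s)J_{t,s}$ with $J_{t,t}=I$. The lean adjoint state is $-J_{t,1}^\top\nabla r(X_1)$. When trajectories are drawn with a frozen control $u$, the AM regression is minimized by

$$\Phi(u)(x,t)=\mathbb E^u_{x,t}\big[J_{t,1}^\top\nabla r(X_1)\big].$$

We study the iteration

$$u_{k+1}=(1-h_k)\,u_k+h_k\,\Phi(u_k),\qquad h_k\in(0,1]. \tag{4}$$

The choice $h_k=1$ solves each regression fully, while a small $h_k$ gives a functional gradient step on the AM loss. We call $S_k=\sum_{j<k}h_j$ the *training time*, and write $p_k$ for the law of $X_1$ under $\mathbb P^{u_k}$. Unless stated otherwise, training starts at the base model, $u_0=0$.

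## 3 Convergence rates and their optimality

### 3.1 Upper bounds

**Theorem 3.1 (Global convergence of Adjoint Matching).** *Suppose that $p,p^\star\in\mathcal P(R)$, and let*

$$K=R^2+4R+5+2\log(1+2R+L).$$

*(i) For every initial control and all step sizes,*

$$\|u_k-u^\star\|_\infty\le e^{3K-S_k/2}\,\|u_0-u^\star\|_\infty .$$

*If each $\Phi(u_k)$ is computed with uniform error at most $\zeta$, the bound increases by $2e^{3K}\zeta$.*

*(ii) If $u_0=0$, then $\mathrm{KL}(p^\star\|p_k)$ and $\mathrm{KL}(p_k\|p^\star)$ are at most $\frac12L^2e^{6K-S_k}$.*

*(iii) If moreover all steps equal $1$ and $k\ge K$, both divergences are at most $\frac12L^2e^{2K}(eK/k)^{2k}$.*

The assumption on $p^\star$ does not restrict the reward. If $p\in\mathcal P(R_0)$, one can always take $R=R_0+L$, and for a concave reward one can take $R=R_0$.

The proof, in App. B.1, rests on the exact identity

$$\Phi(u)(x,t)-u^\star(x,t)=\mathbb E^u_{x,t}\int_t^1J_{t,s}^\top\,\nabla u^\star(X_s,s)\,(u-u^\star)(X_s,s)\,ds. \tag{5}$$

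No derivative of the iterate appears in it. The error is driven only by the difference of posterior covariances in (3). Moreover, the bounds on the Jacobians telescope when (5) is iterated, so their exponential size is paid once rather than in every round.

### 3.2 Lower bounds

To compare AM with other methods, we adapt the zero-respecting algorithms of Carmon et al. (2020). A *matching scheme with label size $B\ge1$* maintains vector-valued fields $U_k(x,t)$, with $U_0=0$, whose first block is the control $u_k$. Each round sets $U_{k+1}(x,t)=\mathbb E^{u_k}_{x,t}[\Xi]$. The label $\Xi$ may depend arbitrarily on $k,x,t$, the path and the problem, subject to

$$|\Xi|\le\Gamma\,\min\Big\{1,\ |r(X_1)|+|\nabla r(X_1)|+\sup_{s\ge t}|U_k(X_s,s)|\Big\},\qquad \mathbb E^{u_k}_{x,t}\Gamma^2\le B^2. \tag{6}$$

Thus labels have second moment at most $B^2$, and they vanish on trajectories that meet neither reward nor anything learned earlier. The extra blocks can store past controls or value estimates, and $\Gamma$ can contain importance weights. For a standard Gaussian base and $L\ge1$, AM is such a scheme with $B=L$.

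**Theorem 3.2 (Lower bounds).** *There is a universal $L_0$ such that for every $L\ge L_0$, the base $p=\mathcal N(0,1)$ admits a smooth $L$-Lipschitz reward with the following properties.*

*(i) For any step sizes, AM has $\mathrm{TV}(p_k,p^\star)\ge0.9$ whenever $S_k\le L^2/5000$.*

*(ii) Every matching scheme with label size $B$ has $\mathrm{TV}(p_k,p^\star)\ge0.9$ whenever $k\log(6B^2)\le L^2/100$.*

The proof is in App. B.2. In this example $p,p^\star\in\mathcal P(L)$, so the term $R^2$ in Thm. 3.1 is necessary.

The logarithmic term is necessary when $h_k\le\frac12$. Indeed, for $p=\mathcal N(0,1)$ and $r(x)=Lx$, the KL error equals $\frac12L^2\prod_{j<k}(1-h_j)^2\ge\frac12L^2e^{-4S_k}$. Combining the two examples with Thm. 3.1 gives the sharp rate.

**Corollary 3.3 (Training time of Adjoint Matching).** *Let $L\ge R\ge L_0$ and $\varepsilon\le1$, and use non-summable steps $h_k\le\frac12$. Over all dimensions and all problems with $p,p^\star\in\mathcal P(R)$ and $|\nabla r|\le L$, the worst-case training time needed for $\mathrm{KL}(p^\star\|p_k)\le\varepsilon$ is*

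$$\Theta\big(R^2+\log(L/\varepsilon)\big).$$

| Base | Concave reward | Arbitrary reward |
|---|---|---|
| Strongly log-concave | $\Theta(\log(L/\varepsilon))$ | $\Theta(L^2+\log(1/\varepsilon))$ |
| $\mathcal P(R_0)$ | $O(R_0^2+\log(L/\varepsilon))$ | $O(R_0^2+L^2+\log(1/\varepsilon))$ |

*Table 1: Worst-case training time for $L\ge L_0$, $\varepsilon\le1$ and $h_k\le\frac12$. For the first row, the variance bound of Domingo-Enrich et al. (2026) is $L^2/2$ in the worst case.*

The trade-off in Thm. 3.2(ii) is essentially attained. For the Gaussian base, split $[0,1]$ into $k$ equal blocks and learn one block per round, from last to first. On the block ending at $t'$, use the label $e^{V(X_{t'},t')-V(x,t)}u^\star(X_{t'},t')$. Since $V$ is $L$-Lipschitz, Gaussian concentration gives $B=Le^{L^2/k}$. Importance sampling and AM thus lie at opposite ends of one trade-off: a single round with exponential variance, or order $L^2$ rounds with polynomial variance.

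### 3.3 On-policy regression errors

In practice, regression errors are controlled only along the trajectories of the current model. For strongly log-concave bases, the same constant $L^2$ determines the accuracy required.

**Proposition 3.4 (Inexact regression).** *Let $p\in\mathcal P(0)$. In (4), replace $\Phi(u_k)$ by any control $w_k$ with $|w_k|\le L$ and $\mathbb E^{u_k}\int_0^1|w_k-\Phi(u_k)|^2dt\le\zeta^2$. Then*

$$\mathrm{KL}(p^\star\|p_k)\le L^2e^{4L^2-S_k}+8Le^{6L^2}\zeta .$$

*Conversely, for the reward of Thm. 3.2 and $\zeta\ge Le^{-L^2/64}$, the choice $w_k=0$ is admissible in every round.*

Hence accuracy $e^{-\Theta(L^2)}$ is sufficient and, in the worst case, necessary. The proof is in App. B.3.

## 4 Lean and full adjoints on multimodal bases

Thm. 3.2 uses a strong reward. We now show that a multimodal base obstructs AM even when the reward is arbitrarily weak.

**Theorem 4.1 (The lean adjoint on two modes).** *Let $p=\frac12\mathcal N(-R,1)+\frac12\mathcal N(R,1)$. Fix $\theta\in(0,\frac13]$ and a constant step size $h\in(0,1)$.*

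*(i) Fix any $C^1$ reward with $|r|\le\theta$ and $r(x)=\theta\,\mathrm{sign}(x)$ for $|x|\ge1$. Then $\mathrm{TV}(p^\star,p)\to\frac12\tanh\theta$ as $R\to\infty$, but for every $k\ge1$,*

$$\limsup_{R\to\infty}\ \mathrm{TV}(p_k,p)\le\tfrac{\theta}{2}\,h\,(1-h)^{k-1}.$$

*(ii) Let $r(x)=\log\cosh(Rx+\theta)-\log\cosh(Rx)$, which satisfies $|r|\le\theta$ and only reweights the two components. There is $c=c(\theta,h)>0$ such that, for all large $R$, there are controls $u_0\ne u^\star$ arbitrarily close to $u^\star$ with*

$$\|u_k-u^\star\|_\infty\ge2^k\,\|u_0-u^\star\|_\infty\qquad\text{for all }k\le cR^2 .$$

For each fixed $R$, the iterates converge to the tilted distribution by Thm. 3.1. If the limit $R\to\infty$ is taken first, they converge to the *base* distribution. Part (ii) shows that instability can last for order $R^2$ rounds, the longest that Thm. 3.1 permits.

Typical trajectories in this example leave the region between the modes almost immediately, which is the situation in which Domingo-Enrich et al. (2026) expect good performance. However, the conditional mean of the lean adjoint is carried by the rare trajectories that stay there. The control learned in the first round pushes them away, and the signal for the mode weights disappears. The proofs are in Apps. C.1 and C.2.

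The full adjoint, used in the basic AM loss of Domingo-Enrich et al. (2025), also differentiates through the control. Its regression is minimized by

$$\Phi^{\rm full}(u)=\nabla V^u,\qquad V^u(x,t)=\mathbb E^u_{x,t}\Big[r(X_1)-\tfrac12\int_t^1|u|^2ds\Big].$$

**Proposition 4.2 (The full adjoint).** *Let $p=\nu*\mathcal N(0,I)$ for any compactly supported $\nu$, and let $|r|\le\theta\le\frac13$. If $\Phi^{\rm full}$ replaces $\Phi$ in (4), then $\mathrm{KL}(p^\star\|p_k)\le\frac12\theta^2e^{-S_k}$.*

The proof is in App. C.3. The bound covers both rewards of Thm. 4.1 and does not depend on $R$. The terms that the lean adjoint discards have mean zero at the optimum, but removing them destroys this uniform rate.

## 5 Conclusion

Adjoint Matching converges globally well beyond log-concavity. Its worst-case training time is quadratic in the distance $R$ from strong log-concavity and, for fixed $R$, logarithmic in the scale of the reward. The passage from the full to the lean adjoint also changes the noise-free dynamics, and on multimodal bases it can slow them by an unbounded factor.

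**Limitations and future work.** We count rounds of regression in continuous time, not samples or arithmetic operations, and Prop. 3.4 shows that this distinction matters. We do not analyze methods that re-noise their endpoints, such as Adjoint Sampling. Condition (6) excludes forced exploration and labels that differentiate the control. In Thm. 4.1 the step size is fixed before $R$ grows, and the order $R^2$ is proved only for initializations near the optimum. The sharp training time from $u_0=0$ when $L\ll R$ remains open.

## A Useful theoretical results

We use two standard facts about a $\rho$-strongly log-concave measure $\pi$ (Bakry et al., 2014). First, $\mathrm{Cov}(\pi)\preceq I/\rho$. Second, the Talagrand and log-Sobolev inequalities give

$$W_2(\mu,\pi)\le \mathrm{Lip}(g)/\rho\qquad\text{whenever }\mu\propto e^g\pi. \tag{7}$$

The first bound in the next lemma is due to Brigati and Pedrotti (2025). Its use to bound $J$ follows Mikulincer and Shenfeld (2021) and Domingo-Enrich et al. (2026, Prop. 3.1).

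**Lemma A.1 (Posterior covariances).** *If $p,p^\star\in\mathcal P(R)$, there are nonnegative continuous functions $\chi,\omega$ on $[0,1)$ such that*

$$\nabla b(x,t)\preceq\chi(t)I,\qquad\|\nabla u^\star(x,t)\|\le\omega(t),\qquad\int_0^1\chi=R^2+4R\le K,\qquad\int_0^1\omega\le K .$$

*In particular, $\|J_{t,s}\|\le\exp\int_t^s\chi$ along every path. The bounds involving $\chi$ require only $p\in\mathcal P(R)$.*

*Proof.* Write $p\propto e^{-U+g}$, and let $\pi$ be the posterior of $e^{-U}$ at $(x,t)$. It is $\rho$-strongly log-concave, so (7) gives

$$W_2(p_{x,t},\pi)\le R/\rho,\qquad W_2(p^\star_{x,t},\pi)\le(R+L)/\rho .$$

The standard deviation of a one-dimensional projection is $1$-Lipschitz for $W_2$. Every such standard deviation under $p_{x,t}$ is therefore at most

$$s_\rho:=\rho^{-1/2}+R/\rho .$$

By (1), we may take $\chi=\rho^2s_\rho^2-\rho=2R\sqrt\rho+R^2$. The bound on $J$ follows from Grönwall's inequality.

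The same bound $s_\rho$ holds under $p^\star_{x,t}$, by the decomposition of $p^\star$. In each direction, the two standard deviations differ by at most $M/\rho$, where $M=1+2R+L$. By (3), we may take $\omega=\rho^2\min\{s_\rho^2,\,2Ms_\rho/\rho\}$. Since $d\rho=\rho^2dt$,

$$\int_0^1\omega\le\int_1^{M^2}s_\rho^2\,d\rho+\int_{M^2}^\infty\frac{2Ms_\rho}{\rho}\,d\rho\le(2\log M+4R+R^2)+\Big(4+\frac{2R}{M}\Big)\le K.\qquad\square$$

We can now justify that $\nabla b$ is bounded. Suppose $\|\nabla^2\log p\|\le H$. For $\rho\ge2(1+H)$, the Brascamp–Lieb and Cramér–Rao inequalities place the eigenvalues of $\mathrm{Cov}(p_{x,t})$ between $(\rho-1+H)^{-1}$ and $(\rho-1-H)^{-1}$. Hence $\|\nabla b\|\le2(1+H)$. For smaller $\rho$, use $-\rho I\preceq\nabla b\preceq\chi I$.

**Lemma A.2 (Error identity).** *We have $\Phi(u^\star)=u^\star$, and (5) holds for every control $u$.*

*Proof.* Differentiating $e^{V(x,t)}=\mathbb E^0_{x,t}e^{r(X_1)}$ along the stochastic flow of the base SDE gives

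$$u^\star(x,t)=\mathbb E^0_{x,t}\big[e^{r(X_1)-V(x,t)}J_{t,1}^\top\nabla r(X_1)\big]=\mathbb E^\star_{x,t}\big[J_{t,1}^\top\nabla r(X_1)\big].$$

Thus $u^\star$ is bounded and is a fixed point.

Set $N_s=J_{t,s}^\top u^\star(X_s,s)$. By the Markov property and $J_{t,1}=J_{s,1}J_{t,s}$, this is a bounded $\mathbb P^\star_{x,t}$-martingale converging to $J_{t,1}^\top\nabla r(X_1)$. Since $u^\star$ is smooth for $s<1$, Itô's formula gives

$$dN_s=J_{t,s}^\top\,\nabla u^\star(X_s,s)\,\big(dX_s-(b+u^\star)\,ds\big).$$

This identity and the almost sure convergence also hold under the equivalent measure $\mathbb P^u_{x,t}$, where the last factor equals $(u-u^\star)\,ds+dB_s$. Take expectations up to a time $s<1$, and let $s\uparrow1$. Dominated convergence applies because $N$ is bounded and $\omega$ is integrable. $\square$

## B Proofs for the convergence rates

### B.1 Proof of Thm. 3.1: global convergence

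Let $\Lambda(t)=\int_t^1\chi$ and $\Omega(t)=\int_t^1\omega$. For $z\in(0,1]$, define

$$\|f\|_z=\sup_{x,t}\,|f(x,t)|\,e^{-\Lambda(t)-\Omega(t)/z},\qquad\text{so that}\qquad\|f\|_z\le\|f\|_\infty\le e^{K+K/z}\|f\|_z .$$

By (5) and Lem. A.1,

$$|\Phi(u)-u^\star|(x,t)\le\|u-u^\star\|_z\,e^{\Lambda(t)}\int_t^1\omega(s)\,e^{\Omega(s)/z}ds\le z\,\|u-u^\star\|_z\,e^{\Lambda(t)+\Omega(t)/z}.$$

Allowing a uniform error $\zeta$ in each round, we obtain

$$\|u_{k+1}-u^\star\|_z\le\big(1-(1-z)h_k\big)\|u_k-u^\star\|_z+h_k\zeta .$$

For $z=\frac12$, induction gives $\|u_k-u^\star\|_z\le e^{-S_k/2}\|u_0-u^\star\|_z+2\zeta$. This proves (i).

Lems. A.1 and A.2 give $|u^\star(x,t)|\le Le^{\Lambda(t)}$. Thus $\|u_0-u^\star\|_z\le L$ when $u_0=0$, and with $\zeta=0$ we get $\|u_k-u^\star\|_\infty\le Le^{3K-S_k/2}$. For unit steps, the choice $z=K/k$ gives instead $\|u_k-u^\star\|_\infty\le Le^K(eK/k)^k$. By (2) and data processing, both divergences are at most $\frac12\|u_k-u^\star\|_\infty^2$. This proves (ii) and (iii). $\square$

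### B.2 Proof of Thm. 3.2: lower bounds

Here $b=0$ and $J=1$. Take $L\ge8$, and set $a=L/4$ and $\ell=L/8$. Choose a smooth reward with $0\le r'\le L$, $r=0$ on $(-\infty,a]$, and $r'=L$ on $[a+1,\infty)$.

Since $r(x)\ge L(x-a-1)$, we have $\int e^r dp\ge e^{L^2/4-L}$. Therefore

$$p\big((a,\infty)\big)\le e^{-L^2/32},\qquad p^\star\big((-\infty,a]\big)\le e^{L-L^2/4},$$

and $\mathrm{TV}(p,p^\star)\to1$ as $L\to\infty$. By Pinsker's inequality, it suffices to show that $\mathrm{KL}(p\|p_k)\to0$ uniformly over the stated ranges.

**A barrier.** Let $\phi(x,t)=\exp\big(\ell(x-a)+\ell^2(1-t)\big)$. Then

$$\mathbb E^0_{x,t}\,\phi(X_s,s)=e^{-\ell^2(s-t)/2}\phi(x,t),\qquad\mathbb P^0_{x,t}(X_1>a)\le\phi(x,t),\qquad\phi(0,0)=e^{-L^2/64}.$$

By (2), every control with $|u|^2\le M\phi$ satisfies

$$\mathrm{KL}(\mathbb P^0_{x,t}\|\mathbb P^u_{x,t})\le M\phi(x,t)/\ell^2. \tag{8}$$

**Part (i).** For such a control, $|\Phi(u)|\le L\,\mathbb P^u_{x,t}(X_1>a)$. Pinsker's inequality and (8) give

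$$|\Phi(u)|^2\le2L^2\phi+2L^2\,\mathrm{TV}(\mathbb P^0_{x,t},\mathbb P^u_{x,t})^2\le(2L^2+64M)\,\phi .$$

By convexity of the square, $|u_k|^2\le M_k\phi$, where $M_0=0$ and $M_{k+1}=(1+63h_k)M_k+2h_kL^2$. Since $M_{k+1}+L^2\le(1+63h_k)(M_k+L^2)$, we have $M_k\le L^2e^{63S_k}$. Now (8) yields

$$\mathrm{KL}(p\|p_k)\le64\exp\big(63S_k-L^2/64\big),$$

which tends to zero for $S_k\le L^2/5000$.

**Part (ii).** Suppose $|U_k|^2\le M\phi$ with $M\ge1$, and let $Q\in[0,1]$ be the minimum in (6). Then

$$Q^2\le M\sup_{s\ge t}\phi(X_s,s).$$

Indeed, $\phi(X_1,1)\ge1$ if $X_1>a$, and both reward terms vanish otherwise.

The process $\phi(X_s,s)^2$ is a $\mathbb P^0_{x,t}$-martingale. By the maximal inequality, the supremum exceeds $y\,\phi(x,t)$ with probability at most $y^{-2}$. Hence $\mathbb E^0_{x,t}Q^2\le2M\phi(x,t)$.

Since $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$ and $Q\le1$,

$$\mathbb E^{u_k}_{x,t}Q^2\le2\,\mathbb E^0_{x,t}Q^2+2\,\mathrm{KL}(\mathbb P^0_{x,t}\|\mathbb P^{u_k}_{x,t})\le6M\phi(x,t).$$

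Cauchy–Schwarz in (6) gives $|U_{k+1}|^2\le6B^2M\phi$. By induction and (8),

$$\mathrm{KL}(p\|p_k)\le(6B^2)^ke^{-L^2/64},$$

which tends to zero in the stated range. $\square$

### B.3 Proof of Prop. 3.4: inexact regression

For $p\in\mathcal P(0)$ we have $\|J\|\le1$. The label $J_{t,1}^\top\nabla r(X_1)$ is thus a path functional bounded by $L$, and it does not depend on the control. Pinsker's inequality and (2) give

$$|\Phi(u)-u^\star|^2(x,t)\le L^2\,\mathbb E^\star_{x,t}\int_t^1|u-u^\star|^2ds .$$

Define $\|f\|^2=\mathbb E^\star\int_0^1e^{4L^2t}|f(X_t,t)|^2dt$. By Fubini's theorem, $\|\Phi(u)-u^\star\|\le\frac12\|u-u^\star\|$.

Since $|u_k-u^\star|\le2L$, the density $d\mathbb P^\star/d\mathbb P^{u_k}$ has second moment at most $e^{4L^2}$ under $\mathbb P^{u_k}$. The variable $Z=\int_0^1|w_k-\Phi(u_k)|^2dt$ is at most $4L^2$, so $\mathbb E^{u_k}Z^2\le4L^2\zeta^2$. By Cauchy–Schwarz,

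$$\|w_k-\Phi(u_k)\|^2\le e^{4L^2}\,\mathbb E^\star Z\le2Le^{6L^2}\zeta .$$

The induction of App. B.1 now gives

$$\|u_k-u^\star\|\le Le^{2L^2-S_k/2}+2\big(2Le^{6L^2}\zeta\big)^{1/2}.$$

The upper bound follows from $\mathrm{KL}(p^\star\|p_k)\le\frac12\|u_k-u^\star\|^2$.

For the converse, Jensen's inequality gives $\mathbb E^0\int_0^1|\Phi(0)|^2dt\le\mathbb E^0\,r'(X_1)^2\le L^2e^{-L^2/32}$. $\square$

## C Proofs for multimodal bases

For the two-mode base, $b(x,t)=R\tanh(Rx)$. In Apps. C.1 and C.2 we set $y=Rx$ and $s=R^2t$, and we divide all controls by $R$. The horizon is $T=R^2$, and $\tau=T-s$ is the remaining time. Write

$$z=\tanh y,\qquad q=1-z^2,\qquad G(y)=r(y/R).$$

Formula (2) keeps its form, and

$$dy_s=(\tanh y_s+u)\,ds+dW_s,\qquad\Phi(u)(y,\tau)=\mathbb E^u\Big[e^{\int_{T-\tau}^Tq(y_s)\,ds}\,G'(y_T)\ \Big|\ y_{T-\tau}=y\Big]. \tag{9}$$

Started from $y$, the base process is a Brownian motion with drift $\pm1$, the sign being chosen with probabilities $(1\pm z)/2$.

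### C.1 Proof of Thm. 4.1(i): return to the base model

The tilted mode weights tend to $e^{\pm\theta}/(2\cosh\theta)$, which gives the limit of $\mathrm{TV}(p^\star,p)$.

Let $\mathcal B(N)=\{|y|<N,\ \tau<N\}$. We say that a family of controls indexed by $R$ has *profile $m$* if, for some constant $C\ge1$,

$$u=mq+O(e^{-R/2})\quad\text{uniformly outside }\mathcal B(CR).$$

Nothing is required inside the box.

**Step 1: $\Phi(0)$ has profile $\theta$.** The control $\Phi(0)$ is the derivative in $y$ of the expected reward under the base process. Hence

$$\Phi(0)=\frac q2\,\mathbb E\big[G(y+\tau+W_\tau)-G(y-\tau+W_\tau)\big]+\sum_\pm\frac{1\pm z}{2}\,\mathbb E\,G'(y\pm\tau+W_\tau).$$

Take $(y,\tau)\notin\mathcal B(4R)$. If $|y|\ge R$, both the first term and $\theta q$ are $O(e^{-2R})$. Otherwise $\tau\ge4R$, and the bracket equals $2\theta$ unless $|W_\tau|\ge\tau/2$. That event has probability at most $2e^{-R/2}$.

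Consider the summand with the plus sign. If $y\le-R$, its prefactor is at most $e^{-2R}$. If $y>-R$, then $y+\tau-R\ge\frac12\max(\tau,4R)$. Since $G'$ vanishes outside $[-R,R]$, the expectation is then $O(e^{-R/2})$. The other summand is symmetric.

**Step 2: if $u$ has profile $m\in(0,1]$, then $\Phi(u)$ has profile $0$.** Let $\mathcal B(N)$, with $N=CR$, be the exceptional box of $u$. Set $\eta=m^2/2$ and

$$\psi(y)=(\cosh y)^{-(2-\eta)}\,e^{-m\tanh y}.$$

Then $\psi'/\psi=-(2-\eta)z-mq$, so $|\psi'|\le3\psi$. Using $z'=q$ and $q'=-2zq$, we find

$$\frac{\frac12\psi''+(z+mq)\psi'+q\psi}{\psi}=\frac\eta2q-\Big(\eta-\frac{\eta^2}{2}\Big)z^2-\frac{m^2}{2}q^2\le\frac{m^2}{2}\Big(q-q^2-\frac12\Big)\le-\frac{m^2}{8}.$$

Consequently, for large $R$ and all $\tau\ge N$,

$$\tfrac12\psi''+(z+u)\psi'+q\psi\le-\tfrac{m^2}{16}\,\psi. \tag{10}$$

We first bound $\Phi(u)$ for $\tau\le N$. For large $R$, we have $|G'|\le1$, and on $\{|y|\ge N\}$ the drift $z+u$ points outward with speed at least $1-\eta/2$. The probability of reaching $[-N,N]$ from $y$ is thus at most $e^{-(2-\eta)(|y|-N)}$. Since $q\le1$ and $G'$ is supported in $[-N,N]$, formula (9) gives

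$$|\Phi(u)(y,\tau)|\le e^{N}e^{-(2-\eta)(|y|-N)}\le e^{3N+1}\psi(y)\qquad(\tau\le N).$$

By (10), the process $e^{\int(q+m^2/16)\,ds}\,\psi(y_s)$ is a supermartingale while the remaining time exceeds $N$. The Markov property at remaining time $N$ then gives

$$|\Phi(u)(y,\tau)|\le e^{3N+1-m^2(\tau-N)/16}\,\psi(y)\qquad(\tau\ge N).$$

Since $\psi(y)\le e^{2-|y|}$, both cases imply

$$|\Phi(u)(y,\tau)|\le\exp\big(4N+3-m^2\tau/16-|y|\big).$$

This is $O(e^{-R})$ outside $\mathcal B(100N/m^2)$, as required.

**Step 3: the generated distribution.** By Steps 1 and 2 and induction, $u_k$ has profile $m_k=\theta h(1-h)^{k-1}$ for each $k\ge1$.

Let $\tilde u$ equal $u_k$ outside its exceptional box and $0$ inside. Let $E$ be the event that the path enters the box. Under the base law, $y_s=\pm s+W_s$, so $\mathbb P^0(E)\to0$. The Girsanov densities of $u_k$ and $\tilde u$ coincide off $E$, whence

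$$\mathrm{TV}(p,p_k)\le\mathrm{TV}(\mathbb P^0,\mathbb P^{\tilde u})+\mathbb P^0(E).$$

Under $\mathbb P^0$ we have $d\tanh y_s=q(y_s)\,dW_s$, so $\mathbb E^0\int_0^Tq^2\,ds\le1$. By (2) and Minkowski's inequality,

$$\mathrm{KL}(\mathbb P^0\|\mathbb P^{\tilde u})\le\tfrac12\big(m_k+O(Re^{-R/2})\big)^2 .$$

Pinsker's inequality gives $\limsup_{R\to\infty}\mathrm{TV}(p,p_k)\le m_k/2$. $\square$

### C.2 Proof of Thm. 4.1(ii): instability for order $R^2$ rounds

We construct an approximate eigenvector of the linearized iteration, as in the theory of pseudospectra (Trefethen and Embree, 2005). For this reward the optimal control does not depend on time:

$$u^\star(y)=\tanh(y+\theta)-\tanh y=\frac{\sinh\theta}{\cosh y\,\cosh(y+\theta)} .$$

Put $v=(u^\star)'=q(\cdot+\theta)-q$, so that $|v|\le1$. Define

$$\mathcal Lf=\tfrac12f''+\tanh(y+\theta)f'+qf,\qquad(\mathcal Tf)(\cdot,\tau)=\int_0^\tau e^{(\tau-\tau')\mathcal L}\big[v\,f(\cdot,\tau')\big]\,d\tau' .$$

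The Feynman–Kac semigroup $e^{\tau\mathcal L}$ preserves positivity, and it fixes $u^\star$ by Lem. A.2.

For fixed $R$, replacing $\mathbb E^u$ by $\mathbb E^\star$ in (5) changes the right side by $O(\|u-u^\star\|_\infty^2)$, by Pinsker's inequality. One round of (4) is therefore Fréchet differentiable at $u^\star$ in the uniform norm, with derivative

$$\mathcal M=(1-h)I+h\mathcal T .$$

**A growing mode.** Conjugation by $\cosh(y+\theta)$ turns $\mathcal L-\frac h3v$ into the Schrödinger operator

$$\mathcal H=\tfrac12\partial_y^2-\tfrac12+q-\tfrac h3v$$

on $L^2(\mathbb R)$, whose essential spectrum is $(-\infty,-\frac12]$. The function $\mathrm{sech}$ is annihilated by $\frac12\partial_y^2-\frac12+q$. Hence

$$\langle\mathrm{sech},\mathcal H\,\mathrm{sech}\rangle=\frac h3\Big(\int q^2\,dy-\int q(y)\,q(y+\theta)\,dy\Big)>0,$$

by the strict Cauchy–Schwarz inequality.

Thus $\mathcal H$ has a top eigenvalue $\lambda>0$ with a positive eigenfunction $g$, and neither depends on $R$. For large $|y|$ we have $g''\ge g$, so the maximum principle gives $g=O(e^{-|y|})$. The function $\varphi=g/\cosh(\cdot+\theta)$ therefore satisfies

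$$\big(\mathcal L-\tfrac h3v\big)\varphi=\lambda\varphi,\qquad0<\varphi\le Cu^\star .$$

**Its evolution.** Let $F=e^{\lambda\tau}\varphi$ and $f=e^{\tau\mathcal L}\varphi$. Duhamel's formula reads $F=f-\frac h3\mathcal TF$, or equivalently

$$\mathcal MF=-(2+h)F+3f .$$

Iterating, we obtain

$$\|\mathcal M^kF\|_\infty\ge(2+h)^k\Big(\|F\|_\infty-3\max_{j<k}\|\mathcal M^jf\|_\infty\Big),\qquad\|F\|_\infty=e^{\lambda T}\|\varphi\|_\infty .$$

By positivity, $0\le f\le Cu^\star$, and by induction $|\mathcal T^if|\le Cu^\star\tau^i/i!$. Each $\mathcal M^j$ is a convex combination of the operators $\mathcal T^i$ with $i\le j$.

Let $\delta=\min(\frac12,\frac\lambda4)$ and $c=\lambda/(4\log(1/\delta))$. For $i\le cT$,

$$T^i/i!\le\delta^{-i}e^{\delta T}\le e^{\lambda T/2}.$$

For large $T$, it follows that $\|\mathcal M^kF\|_\infty>2^k\|F\|_\infty$ for all $1\le k\le cT$. These are finitely many strict inequalities. By differentiability, they carry over to the nonlinear iteration started at $u_0=u^\star+\epsilon F$, for all sufficiently small $\epsilon>0$. $\square$

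### C.3 Proof of Prop. 4.2: the full adjoint

We return to the original units and use a small-data argument of the kind introduced for quadratic backward SDEs by Tevzadze (2008). Define

$$\|f\|_\star^2=\sup_{x,t}\ \mathbb E^\star_{x,t}\int_t^1|f(X_s,s)|^2ds .$$

For a control $u$, put $w=u-u^\star$. Then

$$D:=V-V^u=\mathrm{KL}(\mathbb P^u_{x,t}\|\mathbb P^\star_{x,t})=\tfrac12\,\mathbb E^u_{x,t}\int_t^1|w|^2ds,\qquad\Phi^{\rm full}(u)-u^\star=-\nabla D .$$

The drift $b$ is bounded for this base, so $D$ solves a linear parabolic equation with bounded drift, bounded source and zero terminal value. Such a solution has a bounded gradient and satisfies Itô's formula (Krylov, 1980). Under $\mathbb P^\star_{x,t}$,

$$dD=-\big(\langle w,\nabla D\rangle+\tfrac12|w|^2\big)ds+\langle\nabla D,dB_s\rangle .$$

Let $n=\|w\|_\star$, $g=\|\nabla D\|_\star$ and $A=ng+n^2/2$. Taking expectations gives $|D|\le A$. Applying Itô's formula to $D^2$ then gives $g^2\le2A^2$. If $n\le\frac13$, this implies

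$$g\le\frac{n^2}{\sqrt2\,(1-\sqrt2\,n)}\le\frac n2 .$$

Thus round $k$ multiplies $\|u_k-u^\star\|_\star$ by at most $1-h_k/2$, provided this norm is at most $\frac13$.

It remains to bound the initial error. By (2),

$$\|u^\star\|_\star^2=2\sup_{x,t}\mathrm{KL}(p^\star_{x,t}\|p_{x,t})=2\sup_{x,t}\int_0^1\beta\,\mathrm{Var}_\beta(r)\,d\beta\le\theta^2,$$

where $\mathrm{Var}_\beta$ is taken under the law proportional to $e^{\beta r}p_{x,t}$. Hence $\|u_k-u^\star\|_\star\le\theta e^{-S_k/2}$, and (2) completes the proof. $\square$
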